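# Doubly exponentially many reversals of convergence in a genetic algorithm based on mutation and selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rigal and Truffet proved that their mutation–selection algorithm on $\{0,1\}^L$, run with slowly increasing selection pressure, converges to the global maxima when the population size $\mu$ is 1 or is sufficiently large. We study the sizes in between. Call $\mu$ a reversal if this convergence holds for exactly one of the sizes $\mu$ and $\mu+1$. Our main results are that (i) the largest number of reversals of a single fitness function equals $2^{2^{L+O(\log L)}}$, and (ii) every subset of $\{2,\dots,2^n-1\}$ recognized by a Boolean circuit with $s$ gates is the exact set of failing sizes for some fitness function on a cube with $O(s+n\log n)$ points. For example, there is a fitness function on $O(\log n)$ bits for which a size $2\le\mu<2^n$ succeeds if and only if it is prime. The constructions rest on the fact that the Freidlin–Wentzell cost of moving a population downhill can encode a facility location problem.

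*Keywords:* Freidlin–Wentzell theory; genetic algorithm; critical population size; parametric optimization

2020 Mathematics Subject Classification: Primary 60F10; Secondary 60J10, 68W50

## 1. Introduction

Let $f$ be a fitness function to be maximized over $E=\{0,1\}^L$. In the algorithm of Rigal and Truffet [11], a population of $\mu$ strings produces offspring by one-bit mutations. The next population is sampled among parents and offspring with weights $f^\ell$, and the selection pressure $\ell$ increases slowly to infinity. We call the size $\mu$ *good* if the population then concentrates on the global maxima, and *bad* otherwise.

The two main theorems of [11] say that $\mu=1$ is good and that all sizes from a critical value $\mu^*$ onwards are good. That paper ends by asking for the precise value of $\mu^*$. We show how irregular the set of good sizes below $\mu^*$ can be. The closest earlier works are the following.

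- Cerf [3], [4] introduced the Freidlin–Wentzell analysis of genetic algorithms and proved the existence of a critical population size when mutations vanish. François [6] obtained a sufficient population size for an exploration/selection algorithm. These theorems, like Theorem 2 of [11], provide a half-line of good sizes. We borrow from this line of work the device of sending out one explorer while the other individuals wait.

- Chen, Tang, Chen, and Yao [5] showed that a large population can harm an elitist evolutionary algorithm. Their result concerns the running time, whereas ours concern the limit itself.

- Carstensen [2] showed that parametric zero–one programs can have exponentially many breakpoints; see also [9] and [10] on planar projections of zero–one polytopes. The use of the parabola $(x,x^2)$ in Section 5 comes from this literature. Our contribution is to realize such programs as communication costs of the algorithm, with the population size as parameter and with only a linear number of strings.

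We prove that any set of sizes in $\{2,\dots,2^n-1\}$ recognized by a circuit with $s$ gates is the set of bad sizes of an injective fitness function on $O(s+n\log n)$ strings (see Theorem 1). Thus a small search space can make the algorithm depend on every binary digit of a very large $\mu$. We deduce that goodness can reverse $2^{c2^L/L}$ times as $\mu$ grows, and we prove that it never reverses more than $2^{CL2^L}$ times (see Theorem 2). We also show that computing $\mu^*$ from the full table of values of $\ln f$ is NP-hard (see Corollary 2). These are worst-case results, and the fitness functions we construct take values on many different scales.

The mechanism is as follows. An explorer crossing a ditch pays for its distance below the best individual. A population which must go downhill anyway therefore gains by lowering its best individual to the height of the far side of the ditch. If it goes lower by $\eta$, all $\mu$ individuals pay for the error. The population must decide in advance which side branches to enter in order to find suitable heights. This is a facility location problem whose service costs grow linearly with $\mu$.

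Sections 2 and 3 describe the model and its virtual energy. Section 4 constructs the landscape. Section 5 encodes circuits, and Section 6 counts the reversals. Two lemmas are proved in the appendices.

## 2. The perturbed process

Put $N=2^L$. Two strings are *neighbors* if they differ in one bit. Fix $p_{\rm m}\in(0,1)$. In one generation, each individual of $x\in E^\mu$ independently produces, with probability $p_{\rm m}$, one offspring at a uniformly chosen neighbor. Then $\mu$ individuals are drawn with replacement among parents and offspring, with probabilities proportional to $f^\ell$.

We call $g=\ln f$ the *height*. Adding a constant to $g$ does not change the process, so we may ignore the normalization $f\ge1$. Let $[x]$ be the set of strings present in $x$, and put
$$H(x)=\max_i g(x_i),\qquad D(x)=\sum_{i=1}^\mu\bigl(H(x)-g(x_i)\bigr).$$

A step $x\to y$ is possible if and only if the strings of $[y]\setminus[x]$ can be assigned to distinct individuals of $x$ of which they are neighbors. By Lemma 2 of [11], its probability is of order $e^{-\ell V(x,y)}$. Here $V(x,y)$ is the minimum, over the admissible offspring, of $\sum_i(\hat g-g(y_i))$, where $\hat g$ is the greatest height among parents and offspring. The minimum is attained by producing only the offspring that $y$ needs. Hence
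$$V(x,y)=\mu\bigl(H(x)-H(y)\bigr)^++D(y).$$

A *path* is a sequence $x^0,\dots,x^T$ of populations joined by possible steps. Let $\mathrm{Desc}$ and $\mathrm{Asc}$ be the total decrease and the total increase of $H$ along it. Its cost is
$$\mu\,\mathrm{Desc}+\sum_{t=1}^TD(x^t)=\mu\bigl(H(x^0)-H(x^T)\bigr)+\mu\,\mathrm{Asc}+\sum_{t=1}^TD(x^t).\tag{1}$$
In particular, for $t\ge 1$,
$$e\in[x^t]\quad\Longrightarrow\quad\text{the cost up to time $t$ is at least }H(x^0)-g(e).\tag{2}$$

Every individual has an ancestral *line*: one string from each earlier population, with consecutive strings equal or neighbors. Conversely, we can build a path by moving at most $\mu$ distinguished individuals, each by at most one bit per step, and making all the others copies of the best distinguished one.

## 3. The virtual energy $\mathcal W$

### 3.1. The stable attractors

The virtual energy $\mathcal W(y)$ is the least $V$-cost of a spanning tree of $E^\mu$ directed towards $y$. Let $\mathcal W^*_\mu$ be its set of minimizers. As $\ell\to\infty$, the invariant measure tends to a measure with support $\mathcal W^*_\mu$. Moreover, there is a constant $H_1$ such that, if $\ell(t)$ increases to infinity and $\sum_te^{-H_1\ell(t)}=\infty$, the population lies in $\mathcal W^*_\mu$ with probability tending to 1 (see [12] and [11, Theorem 1 and Section 5.3]).

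**Definition 1.** The size $\mu$ is *good* if $\mathcal W^*_\mu\subseteq(\arg\max f)^\mu$, and *bad* otherwise. It is a *reversal* if exactly one of $\mu$ and $\mu+1$ is good. The critical size $\mu^*$ is the least positive integer such that every $\mu\ge\mu^*$ is good.

A *plateau* is a connected component of a level set of $g$. A *peak* is a plateau with no higher neighbor. From any population one can reach $P^\mu$, for some peak $P$, at zero cost. Steps of zero cost connect all of $P^\mu$ and cannot leave it. Thus the sets $P^\mu$ are the stable attractors.

Let $Q(P,P')$ be the least cost of a path from $P^\mu$ to $P'^\mu$. We use the standard reduction to stable attractors (see [7, Chapter 6] and [14, Appendix]):

*The function $\mathcal W$ is constant on $P^\mu$. Its value $\mathcal W(P)$ is the least $Q$-cost of a spanning tree of the set of peaks directed towards $P$. The set $\mathcal W^*_\mu$ is the union of the sets $P^\mu$ for which $\mathcal W(P)$ is minimal.*

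### 3.2. Large populations

We need a bound on $\mu^*$ which does not depend on the depth of the valleys.

**Lemma 1.** *Suppose that the heights of any two peaks differ by at most $R$, and that every nonoptimal peak is at least $\gamma$ below the maximum, where $0<\gamma\le R$. Then every $\mu>N^2R/\gamma$ is good.*

*Proof.* Take an optimal path from $P^\mu$ to $P'^\mu$. Erasing the loops of an ancestral line gives a walk through distinct strings $e_0\in P,e_1,\dots,e_k\in P'$, which are present at distinct times. Put
$$g_+=\max_i g(e_i),\qquad g_-=\min(g(P),g(P')),\qquad \theta=g_--\min_tH(x^t)\ge0.$$
Whichever of its extreme values $H$ reaches first, $\mathrm{Desc}\ge g_+-g(P')+\theta$. Also $\sum_t D(x^t)\ge\sum_i(g_--\theta-g(e_i))$. Since $\mu\ge N\ge k+1$,
$$Q(P,P')\ge\mu(g_+-g(P'))+\sum_i(g_--g(e_i)).$$

Now let one individual walk from $e_k$ to $e_0$ while the others copy the best string it has met, and finally let all copy $e_0$. This gives $Q(P',P)\le\mu(g_+-g(P))+\sum_i(g_+-g(e_i))$. Therefore
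$$Q(P',P)-Q(P,P')\le\mu(g(P')-g(P))+NR.$$

In a tree rooted at a nonoptimal peak, reverse the arcs leading from an optimal peak to the root, as in [11, Section 7]. The cost changes by at most $-\mu\gamma+N^2R<0$. ∎

## 4. A landscape which encodes location problems

### 4.1. The location problem

**Definition 2.** An *instance* consists of:

- facilities $i$, with opening costs $\alpha_i>0$;
- clients $j=1,\dots,J$, where $J\ge2$;
- a set of links $(i,j)$, with rates $\eta_{ij}\ge0$.

Every facility must have a link, and every client must have a link of rate 0.

Put $r_j=J+1-j$ and $p(\mu)=\max(0,J+1-\mu)$. For $\mu\ge2$, the clients $j>p(\mu)$ are called *active*. These are the clients with $r_j<\mu$. The value of the instance is
$$U(\mu)=\min_\sigma\Bigl(\sum_{i\in\operatorname{im}\sigma}\alpha_i+\sum_{j>p(\mu)}(\mu-r_j)\,\eta_{\sigma(j)j}\Bigr),\tag{3}$$
where $\sigma$ assigns to each active client a facility linked to it. Note that $0\le U(\mu)\le\sum_i\alpha_i$.

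### 4.2. The landscape

Fix $\delta\in(0,1]$ and two instances $A$ and $B$, with the same $J$ and with at most $m$ links each. Let $\Gamma\ge1$ bound all the rates and, in each instance, the sum of the opening costs. Put
$$\Lambda=20J^2\Gamma,\qquad K=30J\Lambda^J,\qquad \mu_1=8N^2K/\delta,\qquad Z=4K\mu_1 .$$
Put also $\delta_A=0$, $\delta_B=\delta$, $\omega_j=3\Lambda^{j-1}$ for $j<J$, and $\omega_J=\Lambda^J$.

For $X\in\{A,B\}$, the *arm* $X$ is a tree made of the following parts.

- The *summit* $S_X$ is a chain of vertices of height $3K+\delta_X$.

- Each facility $i$ has a *toll* $v_i$ of height $3K+\delta_X-\alpha_i$, attached to the summit. A *terrace* $Y_i$, which is a chain of height $2K$, is attached to $v_i$.

- Each link $(i,j)$ has a *waiting place* $w_{ij}$ of height $K-\omega_j$, attached to $Y_i$. An *anchor* $a_{ij}$ is attached to $w_{ij}$. Its height is $K-\Lambda^j-\eta_{ij}$ if $j<J$, and $-\eta_{iJ}$ if $j=J$.

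- The *road* is the chain $c_*,c_0,d_1,c_1,\dots,d_{J-1},c_{J-1},z$, with $c_*$ attached to the summit. Its heights are
$$g(c_*)=2K,\qquad g(c_j)=K-\Lambda^j,\qquad g(d_j)=K-2\Lambda^j,\qquad g(z)=-Z.$$

The two vertices $z$ are joined to a common vertex $o$ of height 0.

This tree is an induced subgraph of a grid with rows $-7,\dots,7$ and columns $0,\dots,2m$. To draw arm $A$, give its links the columns $2,4,\dots$, keeping the links of each facility consecutive, and use the following table.

| Row | Contents |
|---|---|
| 0 | $o$, in column $2J-1$ |
| 1 | $c_0,d_1,\dots,c_{J-1},z$, in columns $0,\dots,2J-1$ |
| 2 | $c_*$, in column 0 |
| 3 | the summit, in all columns |
| 4 | $v_i$, in the column of the first link of $i$ |
| 5 | $Y_i$, from the first to the last link of $i$ |
| 6, 7 | $w_{ij}$ and $a_{ij}$ respectively, in the column of $(i,j)$ |

Draw arm $B$ likewise in the negative rows.

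The $d$-cube contains an induced chain with at least $c2^d$ vertices, for an absolute constant $c>0$ [13]. A product of two induced chains is an induced grid. Our tree is therefore an induced subgraph of $E$ whenever $2^L\ge\kappa m$, for an absolute constant $\kappa$. Give all remaining strings the height $-3Z$, and call them the *floor*.

The peaks are $S_A$, $S_B$, $o$, and the *hills* $c_1,\dots,c_{J-1}$ of each arm. The only optimal peak is $S_B$.

### 4.3. The cost of descending an arm

The *excess* of a path from $S_X^\mu$ to $(o,\dots,o)$ is its cost minus $\mu(3K+\delta_X)+Z$.

**Lemma 2.** *For each $\mu\ge2$ there is a number $\Phi(\mu)\in[0,\,2J\Lambda^J-\Gamma]$, the same for both arms, such that the least excess in arm $X$ is $\Phi(\mu)+U_X(\mu)$. A path of excess at most $K/10$ never has its whole population on a hill.*

*Proof.* See Appendix A.

### 4.4. The set $\mathcal W^*_\mu$

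**Proposition 1.** *Assume that $2^L\ge\kappa m$ and that $U_A(\mu)-U_B(\mu)\ne\mu\delta$ for all $\mu\ge2$. Then, for all $\mu\ge2$,*
$$\mathcal W^*_\mu=\begin{cases}S_A^\mu&\text{if }U_A(\mu)-U_B(\mu)>\mu\delta,\\ S_B^\mu&\text{otherwise.}\end{cases}$$
*There is also an injective height function for which the same conclusion holds with $S_A$ and $S_B$ replaced by two distinct single strings, the second being the global maximum.*

*Proof.* If $\mu>\mu_1$, then $\mu\delta>\Gamma$, and Lemma 1 with $R=4K$ and $\gamma=\delta/2$ gives the result. Let $2\le\mu\le\mu_1$.

By (2), any arc leaving the hill $c_j$ costs at least $\Lambda^j$. Sending one individual through $d_j$ reaches the preceding hill, or the summit if $j=1$, at exactly this cost. In the same way, $Q(o,c_{J-1})=Z$ for both arms. Put $h=\sum_{j=1}^{J-1}\Lambda^j$, and note that
$$2h+\Phi(\mu)+\Gamma\le3J\Lambda^J=K/10.$$

Direct every hill towards its summit, $S_B$ to $o$, and $o$ to the last hill of $A$. By Lemma 2, this tree rooted at $S_A$ costs
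$$W_A=\mu(3K+\delta_B)+2Z+2h+\Phi(\mu)+U_B(\mu).$$
Define $W_B$ by exchanging $A$ and $B$. Both numbers are less than $2Z+4\mu K\le3Z$.

Consider any tree of cost at most $\min(W_A,W_B)$. Divide the peaks into three groups: those of $A$, those of $B$, and $\{o\}$. By (2), an arc between different groups costs at least $Z$. An arc from one arm to the other costs at least $2Z$. Indeed, some line either meets the floor, or meets $z$, $o$, and the other $z$ in turn; in the latter case we apply (2) twice.

Each group not containing the root has an outgoing arc. Hence there are exactly two arcs between groups, and both have $o$ as an endpoint.

If the root is not in arm $X$, the tree therefore leads from $S_X$ to $o$ through hills of $X$ only. Concatenating the corresponding paths and using Lemma 2, we see that these arcs cost at least $3\mu K+Z$. If the root were $o$, the tree would cost at least $2Z+6\mu K$. If it were a hill, the descent to it from its own summit would cost at least $2\mu K$, and the tree would cost at least $2Z+5\mu K$. So the root is a summit.

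Suppose that it is $S_A$. The arc leaving $o$ costs at least $Z$, so the concatenated path from $S_B$ to $o$ has excess at most $K/10$. By Lemma 2, it consists of a single arc. Adding the arcs leaving $o$ and all the hills, we find that the tree costs at least $W_A$. The case of $S_B$ is symmetric. Since
$$W_A-W_B=\mu\delta+U_B(\mu)-U_A(\mu),$$
the first assertion follows.

For the second assertion, choose in each plateau an *outlet*: a string with a higher neighbor if there is one, and any string otherwise. Choose an injective $\psi:E\to\mathbb R$ which, on each plateau, is larger at strings closer to the outlet within that plateau. For small $\varepsilon>0$, the function $g+\varepsilon\psi$ is injective, and its peaks are the outlets of the old peaks.

Lemma 1 still applies for $\mu>\mu_1$. For each of the finitely many other sizes, $\mathcal W$ depends continuously on the heights. Thus, for small $\varepsilon$, the new set $\mathcal W^*_\mu$ is contained in the old one. Being a nonempty union of stable attractors, it consists of the uniform population at the appropriate outlet. ∎

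## 5. Prescribing the bad population sizes

Our circuits have gates with at most two inputs, and read integers in binary. We use the fact that two $n$-bit integers can be multiplied by a circuit with $O(n\log n)$ gates [8].

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $n\ge2$, and let $F\subseteq\{2,\dots,2^n-1\}$ be recognized, among the $n$-bit integers, by a circuit with $s$ gates. If $2^L\ge C(s+n\log n)$, then there are an injective fitness function on $\{0,1\}^L$, with maximum at $e^*$, and a string $e^\circ\neq e^*$ such that, for every $\mu\ge1$,*
$$\mathcal W^*_\mu=\begin{cases}\{(e^\circ,\dots,e^\circ)\}&\text{if }\mu\in F,\\ \{(e^*,\dots,e^*)\}&\text{if }\mu\notin F.\end{cases}$$

*Proof.* Put $M=2^{n+1}-1$. Extend the circuit so that, on the input $x=\sum_{q=0}^n2^qx_q$, it computes $\mathbf 1_F(x)$ and the binary digits of $x^2$. It has $k=O(s+n\log n)$ nodes, counting inputs and gates.

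We build two instances which differ only in their opening costs. Each has two parts with disjoint facilities, so that $U_X=U'_X+U''_X$.

*The circuit part.* We use the usual encoding of gates by clauses. Each node $\nu$ has two facilities, $(\nu,0)$ and $(\nu,1)$, and one client linked to both. For each gate, and each assignment of values to the gate and its inputs which violates it, there is a client linked to the at most three facilities contradicting that assignment. Number all these clients $1,\dots,J-1$.

Let $j_q$ be the client of the input node $x_q$. The link from $(x_q,0)$ to $j_q$ has rate $2^{q+1}$, and all other links have rate 0. Each facility costs $\Theta=M^2+1$, plus the following surcharges where they apply:

- $2^q$ for $(\nu,1)$, if $\nu$ computes the digit of weight $2^q$ of $x^2$;
- $2^{q+1}r_{j_q}$ for $(x_q,0)$;
- in instance $A$ only, 1 for $(\nu,1)$, where $\nu$ is the output node for $\mathbf 1_F(x)$.

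Clearly,
$$0\le U'_A(\mu)-U'_B(\mu)\le1\qquad\text{for all }\mu\ge2.\tag{4}$$

Let $\mu\ge J+1$, so that all clients are active. At least one facility is opened for each node. If exactly one is opened for each node, the opened facilities describe the computation on some input $x$, and every $x\in\{0,\dots,M\}$ arises in this way. The cost in $B$ is then
$$k\Theta+x^2+2\mu(M-x)=k\Theta+2\mu M-\mu^2+(\mu-x)^2,$$
and the cost in $A$ is larger by $\mathbf 1_F(x)$. The choice $x=M$ costs less than $(k+1)\Theta$, so opening more facilities is never optimal. Thus $x=\min(\mu,M)$ is optimal in both instances, and
$$U'_A(\mu)-U'_B(\mu)=\mathbf 1_F(\mu)\qquad\text{for all }\mu\ge J+1.\tag{5}$$

*The part for small sizes.* The client $J$ is always active, and $r_J=1$. Link it to new facilities $y=2,\dots,J+1$, with rates $4(J+1-y)$. The opening cost of $y$ is $2(y-1)^2$ in $B$ and $2(y-1)^2+\chi_y$ in $A$, where
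$$\chi_y=2\cdot\mathbf 1_F(y)-1\quad(y\le J),\qquad\chi_{J+1}=0.$$
Using $y$ in $B$ costs $2(\mu-y)^2+4J(\mu-1)-2(\mu-1)^2$. The choice $y=\min(\mu,J+1)$ is better than any other by at least 2, so it is also optimal in $A$. Hence
$$U''_A(\mu)-U''_B(\mu)=\chi_{\min(\mu,J+1)}.\tag{6}$$

By (4)–(6), the difference $U_A(\mu)-U_B(\mu)$ is at least 1 for $\mu\in F$, and at most 0 for every other $\mu\ge2$. The instances have $O(k)$ links. Proposition 1 with $\delta=2^{-n}$ proves the theorem for $\mu\ge2$. The case $\mu=1$ is Theorem 3 of [11]. ∎

Every finite set is recognized by some circuit. Thus Theorems 2 and 3 of [11] are the only restrictions on the set of good sizes that hold for all $L$ and $f$. Theorem 1 also shows that very short strings suffice when the set is easy to compute. For example, primality is decidable in polynomial time [1], and so has circuits of polynomial size.

**Corollary 1.** *For every $n\ge2$ there is a fitness function on strings of length $O(\log n)$ for which a size $2\le\mu<2^n$ is good if and only if it is prime.*

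Proposition 1 also bears on the question which closes [11].

**Corollary 2.** *It is NP-hard to compute $\mu^*$ from the list of the $2^L$ values of $\ln f$, given as rational numbers in binary.*

*Proof.* Take a set cover problem with $J\ge2$ elements and optimum $k$. Let $A$ have the sets as facilities, the elements as clients, and the incidences as links, with opening costs 1 and rates 0. Let $B$ have one facility, of cost $1/2$, linked to all clients at rate 0. Put $\delta=1/(2J+3)$.

The value $U_A(\mu)$ is an integer not exceeding $k$, and equals $k$ for $\mu\ge J+1$. Hence the first assertion of Proposition 1 applies and gives $\mu^*=\lceil(k-\frac12)(2J+3)\rceil$, which determines $k$.

The heights have polynomially many digits. To embed the grid in polynomial time, note that an induced chain $\pi$ in the $d$-cube yields one of more than twice the length in the $(d+2)$-cube. Follow $\pi$ with suffix $00$, visit its last vertex with suffix $01$, and return along $\pi$ with suffix $11$. This gives an explicit embedding with $L=O(\log m)$, so the list has polynomial length. ∎

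## 6. The number of reversals

Let $\mathrm{Rev}(L)$ be the supremum of the number of reversals over all fitness functions on $\{0,1\}^L$. Lemma 1 does not bound it, because $R/\gamma$ is unbounded. We use instead the following description of the communication cost.

**Lemma 3.** *For $\mu>N2^N$, the cost $Q(P,P')$ is the minimum of a fixed finite family of affine functions of $\mu$. The slope of each is a sum of at most $N$ differences $g(e)-g(e')$.*

*Proof.* See Appendix B.

**Theorem 2.** *There are constants $c,C>0$ such that, for all sufficiently large $L$,*
$$2^{\,c\,2^L/L}\le\mathrm{Rev}(L)\le2^{\,C L\,2^L}.$$
*In particular, $|\log_2\log_2\mathrm{Rev}(L)-L|\le\log_2L+O(1)$.*

*Proof.* The set of even integers in $\{2,\dots,2^n-1\}$ is recognized with $O(n)$ gates. Theorem 1 applies with $n=\lfloor c'2^L/L\rfloor$, for a small constant $c'>0$. Each of $1,\dots,2^n-2$ is then a reversal. This proves the lower bound.

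For the upper bound we may assume that there is a nonoptimal peak. Let $\phi_1(\mu)$ and $\phi_2(\mu)$ be the minima of $\mathcal W(P)$ over the optimal and the nonoptimal peaks, respectively. The size $\mu$ is good if and only if $\phi_1(\mu)<\phi_2(\mu)$.

A tree of peaks has fewer than $N$ arcs. By Lemma 3, for $\mu>N2^N$ each $\phi_i$ is the minimum of finitely many affine functions with slopes of the form $\sum_ek_eg(e)$, where the $k_e$ are integers and $|k_e|\le N^2$. There are at most $\Omega=(2N^2+1)^N$ such slopes, so each $\phi_i$ has at most $\Omega$ affine pieces.

The half-line $\mu>N2^N$ therefore splits into at most $2\Omega$ intervals on which $\phi_1-\phi_2$ is affine, and into at most $4\Omega$ intervals on which goodness is constant. Hence $\mathrm{Rev}(L)\le N2^N+4(2N^2+1)^N$. ∎

It follows that any cube on which the bad sizes are exactly the even integers in $\{2,\dots,2^n-1\}$ has at least a constant times $n/\log n$ points. For this set, the number of strings in Theorem 1 is optimal up to a factor $O(\log^2n)$.

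## 7. Conclusion

Between the two regimes treated in [11], the outcome of the algorithm can follow any Boolean function of the digits of $\mu$. In the worst case, the logarithm of the number of reversals equals the size of the search space up to a factor $O(L)$ in either direction. We do not know whether $\log\mathrm{Rev}(L)$ is of order exactly $2^L$.

## Appendix A. Proof of Lemma 2

Fix an arm and a size $\mu\ge2$. Call the floor strings and the two strings $z$ *deep*. Every other string has height at least $-\Gamma$, and its height is within $K/10$ of $qK$ for exactly one $q\in\{0,1,2,3\}$. We call $q$ its *tier*. The *depth* of a string $e$ of tier 1 is $K-g(e)$.

**Step 1: the reference cost.** For $0\le t\le2J-2$, let $\beta_t$ be the depth of the road at distance $t$ beyond $c_0$. Thus $\beta_{2j}=\Lambda^j$ and $\beta_{2j-1}=2\Lambda^j$. For $0\le p<J$, put
$$D^p_t(u)=(\beta_t-u)+\sum_{\substack{p<j\le J\\ t\le 2j-2}}(\omega_j-u),\qquad \Phi_p=\sum_{t=0}^{2J-2}D^p_t\bigl(\Lambda^{\lceil t/2\rceil}\bigr).$$
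The function $D^p_{2j-1}$ is affine with slope $-r_{\max(j,p)}$. We define $\Phi(\mu)=\Phi_{p(\mu)}$.

Each summand of $\Phi_p$ lies between 0 and $\Lambda^J+3J\Lambda^{J-1}$. By the choice of $\Lambda$,
$$\Phi_p\ge0,\qquad \Phi_p+\Gamma<2J(\Lambda^J-2\Lambda^{J-1}).\tag{7}$$
For $p'<p$ we also have
$$\Phi_{p'}-\Phi_p\le\sum_{j=1}^p(2j-1)\omega_j\le12J\Lambda^{p-1}.\tag{8}$$

**Step 2: a path of excess $\Phi(\mu)+U(\mu)$.** Let $p=p(\mu)$, and let $\sigma$ be optimal in (3). We distinguish an explorer and one server for each active client. This requires $r_p\le\mu$ individuals, with equality if $p\ge1$. All other individuals copy the best distinguished one.

First spread out over the summit, at no cost. In one step, place one individual on each toll $v_i$ with $i\in\operatorname{im}\sigma$, while the explorer stays on the summit. This contributes $\sum_{i\in\operatorname{im}\sigma}\alpha_i$ to the excess.

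Next move simultaneously to the terraces and to $c_*$. On the terraces, make copies and spread them out at no cost. Then move simultaneously so that the explorer is at $c_0$ and server $j$ is at $w_{\sigma(j)j}$. Call this time 0.

The explorer now advances by one string per step. Server $j$ waits until time $2j-2$, moves to its anchor at time $2j-1$, and is then discarded.

For $j<J$, the best depth at time $2j$ is $\Lambda^j$. For $1\le j<J$, the best depth at time $2j-1$ is $\Lambda^j+\xi_j$, where $\xi_j=\eta_{\sigma(j)j}$ if $j>p$, and $\xi_j=\Lambda^j$ if $j\le p$. The only ascents in tier 1 are the $\xi_j$. By (1), tier 1 contributes
$$\Phi_p+\sum_{j=1}^{J-1}(\mu-r_{\max(j,p)})\xi_j=\Phi_p+\sum_{p<j<J}(\mu-r_j)\eta_{\sigma(j)j}$$
to the excess.

At time $2J-1$ the explorer is at $z$ and all the others are at $a_{\sigma(J)J}$. At the next step all move to $o$. These two steps add $(Z-\eta_{\sigma(J)J})+\mu\eta_{\sigma(J)J}$ to $\sum D+\mu\,\mathrm{Asc}$. The total excess is $\Phi(\mu)+U(\mu)$, which is at most $K/10$.

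From now on, consider an arbitrary path of excess $\mathcal E\le K/10$. By (1),
$$\mu\,\mathrm{Asc}+\sum_tD(x^t)=Z+\mathcal E.$$

**Step 3: the population descends tier by tier.** No population is entirely deep, since otherwise $\mu\,\mathrm{Asc}\ge2Z$. Hence each occurrence of a deep individual contributes at least $Z-\Gamma$ to $\sum D$, and at least $3Z-\Gamma$ if it is on the floor. Some line must leave the arm. So there is exactly one deep occurrence, at the string $z$ of this arm, at some time $\theta$. Up to that time all individuals are in this arm.

Let $D'$ be $D$ with the term of this occurrence omitted. Then
$$\mathcal E=H(x^\theta)+\mu\,\mathrm{Asc}+\sum_tD'(x^t).$$
Consequently $H(x^\theta)\le K/10$ and $\mu\,\mathrm{Asc}+\sum D'\le K/5$. Heights in different tiers differ by at least $4K/5$. Therefore, at each time all nondeep individuals are in the same tier, and this tier never increases. A line cannot skip a tier, so the population spends successive intervals of time in tiers 3, 2, and 1.

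At time $\theta-1$ the population contains $c_{J-1}$, so it is in tier 1. At time $\theta$ it is in tier 0, and its best individual is an anchor, which we denote by $a_{\sigma(J)J}$. The ascent after time $\theta$ is at least $\eta_{\sigma(J)J}$. Thus
$$\mathcal E\ge(\mu-1)\eta_{\sigma(J)J}+\mu\,\mathrm{Asc}_1+\sum_{t<\theta}D(x^t),\tag{9}$$
where $\mathrm{Asc}_1$ is the ascent within tier 1.

Renumber the times spent in tier 1 as $0,\dots,T$. At time 0 every individual is at $c_0$ or at a waiting place. During this interval each line stays in one connected component of tier 1. The line of $z$, which we call the explorer, travels along the road from $c_0$ to $c_{J-1}$. The line of $a_{\sigma(J)J}$ stays at $w_{\sigma(J)J}$. In particular, the population is never entirely on a hill. This proves the last assertion of the lemma.

It remains to prove that $\mathcal E\ge\Phi(\mu)+U(\mu)$. The two lines just described give $D(x^t)\ge\Lambda^J-2\Lambda^{J-1}$ for $0\le t\le T$. If $T\ge2J-1$, then (7) and (9) give $\mathcal E>\Phi(\mu)+\Gamma$, which suffices. We may therefore assume that $T=2J-2$. The explorer then has depth $\beta_t$ at time $t$.

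**Step 4: the served clients.** Let $u_t\le\beta_t$ be the depth of the best individual at time $t$. Call a client $j<J$ *served* if some best individual at time $2j-1$ is an anchor $a_{ij}$, and then put $\sigma(j)=i$. Client $J$ is always regarded as served. Let $p$ be the largest unserved client, or 0 if there is none.

For each $j>p$, the line of $a_{\sigma(j)j}$ lies in $\{w_{\sigma(j)j},a_{\sigma(j)j}\}$ at times $0,\dots,2j-2$. It has depth at least $\omega_j$ at these times. These lines and the explorer occupy distinct strings. Hence $\mu\ge r_p$, so that $p\ge p(\mu)$, and
$$D(x^t)\ge D^p_t(u_t).$$

At the last time spent in tier 3, these lines occupy the tolls $v_{\sigma(j)}$, $j>p$, while the explorer is on the summit. At that time, $D$ is at least the total opening cost of the set $I=\{\sigma(j):j>p\}$.

At even times, $D(x^{2j})\ge D^p_{2j}(\Lambda^j)$. For $1\le j<J$, put $\xi_j=u_{2j-1}-\Lambda^j$. The ascent from time $2j-1$ to time $2j$ is at least $\xi_j^+$. Thus (9) yields
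$$\mathcal E\ge\Phi_p+\sum_{i\in I}\alpha_i+(\mu-1)\eta_{\sigma(J)J}+\sum_{j=1}^{J-1}\bigl(\mu\xi_j^+-r_{\max(j,p)}\xi_j\bigr).\tag{10}$$
Every term of the last sum is nonnegative, because $\mu\ge r_p$. For $j>p$, the term equals $(\mu-r_j)\eta_{\sigma(j)j}$. If $p=p(\mu)$, then (10) gives $\mathcal E\ge\Phi(\mu)+U(\mu)$.

**Step 5: an unserved active client.** Suppose that $p>p(\mu)$. Then $1\le p<J$ and $\mu>r_p\ge2$.

The only strings of depth strictly between $3\Lambda^{p-1}$ and $2\Lambda^p$ are $c_p$ and the anchors $a_{ip}$. The string $c_p$ cannot be reached by time $2p-1$, and $p$ is unserved. Hence either $u_{2p-1}=2\Lambda^p$ or $u_{2p-1}\le3\Lambda^{p-1}$.

The term $j=p$ in (10) is $(\mu-r_p)\Lambda^p$ in the first case, and at least $2(\Lambda^p-3\Lambda^{p-1})$ in the second. In both cases it is at least $\Lambda^p$. By (8),
$$\mathcal E\ge\Phi(\mu)+\Lambda^p-12J\Lambda^{p-1}>\Phi(\mu)+\Gamma\ge\Phi(\mu)+U(\mu).\qquad∎$$

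## Appendix B. Proof of Lemma 3

For nonempty sets $X,Y\subseteq E$, put $H(X)=\max_Xg$ and
$$d(X,Y)=\min_\pi\sum_{e\in X}\max\bigl(1,|\pi^{-1}(e)|\bigr)\bigl(H(X)-g(e)\bigr).$$
Here $\pi$ ranges over the maps sending each string of $Y\setminus X$ to a neighbor in $X$, and $d=\infty$ if there is no such map. The multiplicities $\max(1,|\pi^{-1}(e)|)$ sum to at most $|X|+|Y\setminus X|\le N$.

A possible step $x\to y$ satisfies $D(x)\ge d([x],[y])$. Conversely, let $\mu\ge N$, and let $X_0,\dots,X_T$ be sets with all $d(X_t,X_{t+1})$ finite. For $t<T$, take the optimal multiplicities on $X_t$ and complete the population with copies of a best string of $X_t$. Take any last population with $[x^T]=X_T$. This gives a path with $D(x^t)=d(X_t,X_{t+1})$ for $t<T$.

Since $D$ vanishes on the stable attractors,
$$Q(P,P')=\min\sum_{t=0}^{T-1}\Bigl(\mu\bigl(H(X_t)-H(X_{t+1})\bigr)^++d(X_t,X_{t+1})\Bigr),$$
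where the minimum is over the sequences with $X_0\subseteq P$ and $X_T\subseteq P'$. The cost of each sequence is an affine function of $\mu$.

Let $\mu>N2^N$, and choose an optimal sequence with no repeated set. Then $T<2^N$. We claim that, after descending from a height, the sequence stays strictly below that height.

Otherwise, choose $s<t$ such that $H(X_{s+1})<H(X_s)\le H(X_t)$, with $t$ minimal for this $s$. Put
$$\theta=H(X_s)-\min_{s<u<t}H(X_u)>0.$$
Add a best string of $X_s$ to every $X_u$ with $s<u<t$. The total descent decreases by at least $\theta$. The old maps $\pi$ remain usable after restriction, so each term $d$ increases by at most $N\theta$. The cost therefore decreases by at least $(\mu-N2^N)\theta>0$. This contradiction proves the claim.

The descents of the sequence thus start from distinct heights, so there are at most $N$ of them. The sequences with no repeated set and at most $N$ descents form a finite family which does not depend on $\mu$. Their costs are the required affine functions. ∎

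## References

[1] Agrawal, M., Kayal, N. and Saxena, N. (2004). PRIMES is in P. *Ann. Math.* **160**, 781–793.

[2] Carstensen, P. J. (1983). Complexity of some parametric integer and network programming problems. *Math. Programming* **26**, 64–75.

[3] Cerf, R. (1996). The dynamics of mutation-selection algorithms with large population sizes. *Ann. Inst. H. Poincaré Prob. Statist.* **32**, 455–508.

[4] Cerf, R. (1998). Asymptotic convergence of genetic algorithms. *Adv. Appl. Prob.* **30**, 521–550.

[5] Chen, T., Tang, K., Chen, G. and Yao, X. (2012). A large population size can be unhelpful in evolutionary algorithms. *Theoret. Comput. Sci.* **436**, 54–70.

[6] François, O. (2002). Global optimization with exploration/selection algorithms and simulated annealing. *Ann. Appl. Prob.* **12**, 248–271.

[7] Freidlin, M. I. and Wentzell, A. D. (1984). *Random Perturbations of Dynamical Systems*. Springer, New York.

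[8] Harvey, D. and van der Hoeven, J. (2021). Integer multiplication in time $O(n\log n)$. *Ann. Math.* **193**, 563–617.

[9] Hrubeš, P. and Yehudayoff, A. (2020). Shadows of Newton polytopes. *Electron. Colloq. Comput. Complexity*, Report TR20-189.

[10] Kortenkamp, U. H., Richter-Gebert, J., Sarangarajan, A. and Ziegler, G. M. (1997). Extremal properties of 0/1-polytopes. *Discrete Comput. Geom.* **17**, 439–448.

[11] Rigal, L. and Truffet, L. (2007). A new genetic algorithm specifically based on mutation and selection. *Adv. Appl. Prob.* **39**, 141–161.

[12] Trouvé, A. (1996). Cycle decompositions and simulated annealing. *SIAM J. Control Optimization* **34**, 966–986.

[13] Wojciechowski, J. (1989). A new lower bound for snake-in-the-box codes. *Combinatorica* **9**, 91–99.

[14] Young, H. P. (1993). The evolution of conventions. *Econometrica* **61**, 57–84.
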